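\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tPsi}{\widetilde{\Psi}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Fit}{\textbf{Fit}}
\newcommand{\Search}{\textbf{Search}}
\newcommand{\Count}{\textbf{Count}}

\title{Finding $k$ when Gaussian clusters overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

When the means of $k$ Gaussian clusters are only a constant number of standard deviations apart, it can be impossible to assign points to clusters. We show that the clusters can still be counted exactly, even if each has its own arbitrary unknown covariance. Suppose that all weights are at least $1/\mathrm{poly}(k)$, and that the distances between means lie between $\gamma\sigma$ and $\mathrm{polylog}(k)\,\sigma$. Here $\sigma$ bounds the directional standard deviations and $\gamma>0$ is any constant. Then $d\cdot e^{\mathrm{polylog}\,k}$ points in $\R^d$ determine $k$. Given $(2d)^{\mathrm{polylog}\,k}$ points and nothing else, an algorithm finds $k$ in time polynomial in its input. The means need not be generic, affinely independent or in convex position. For spherical clusters with unequal variances in dimension at least $C\log k$, a sample bound of the same form holds with no upper limit on the distances, though without an efficient algorithm. We also prove that quasi-polynomially many samples are necessary, and that they do not suffice if separation of the means is replaced by separation in total variation.

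\section{Introduction}

Bhattacharyya, Kannan and Kumar~\cite{BKK} asked whether the number of clusters can be defined from the data alone and computed efficiently. They start from the rule of thumb that clusters are distinct when their means are several standard deviations apart. They answer both questions when ``several'' is a polynomial in $1/w_0$, where $w_0\le 1/k$ is the least cluster weight, and no cluster has a tight sub-cluster. In the rule of thumb, however, ``several'' is a constant. This leaves two questions:
\begin{itemize}
\item If the means are a constant number of standard deviations apart, does a data set of reasonable size determine $k$?
\item If so, can $k$ be computed without a cost exponential in $k$?
\end{itemize}

In this regime one cannot count clusters by first finding them. Take $k$ equally weighted Gaussians with identity covariance and means $\gamma e_j/\sqrt2$, where $\gamma$ is a constant and $k$ is large. Even the Bayes rule misclassifies almost every point. Moreover, every one-dimensional marginal of the mixture has variance close to $1$ and density at most $1/\sqrt{2\pi}$. So the anti-concentration hypothesis of~\cite{BKK} accepts the whole mixture as one cluster.

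A strong assumption on the shape of a cluster is also unavoidable. Cut $\cN(0,I_k)$ into $k$ cells according to which coordinate is largest. The pieces are log-concave, have covariance at most $I$, and have means $\Omega(\sqrt{\log k})$ apart. Thus constant separation does not determine $k$ even for log-concave clusters. We therefore take the clusters to be Gaussian. Their covariances are unknown, may all differ, and may be singular.

Call $F=\sum_{j=1}^k w_j\cN(\mu_j,\Sigma_j)$ \emph{$(w_0,\gamma)$-separated at scale $\sigma$} if
\[
w_j\ge w_0,\qquad \Sigma_j\preceq\sigma^2I,\qquad |\mu_j-\mu_l|\ge\gamma\sigma\quad(j\ne l).
\]
Say that it has \emph{spread} $\kappa\ge1$ if, in addition, $|\mu_j-\mu_l|\le\kappa\gamma\sigma$ for all $j,l$. Our bounds use
\[
\lambda=\log\frac{2\kappa(1+1/\gamma)}{w_0},\qquad \tau=\kappa^2\lambda\Big(1+\frac{\lambda}{\gamma^2}\Big).
\]
For constant $\gamma,\kappa$ and $w_0\ge1/\mathrm{poly}(k)$, we have $\tau=O(\log^2k)$. Two distributions are \emph{$\alpha$-close} if their masses on every halfspace differ by at most $\alpha$. We identify a point set with its empirical distribution, so closeness is a deterministic condition on the data. Throughout, $C$ denotes a sufficiently large absolute constant.

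\begin{theorem}\label{thm:id}
Fix $w_0,\gamma,\kappa,\sigma$ and let $\alpha=e^{-C\tau}$. Consider the mixtures that are $(w_0,\gamma)$-separated at scale $\sigma$ with spread $\kappa$. All of them that are $\alpha$-close to a given point set have the same number of components. A sample of $d\cdot e^{O(\tau)}$ points is $\alpha$-close to its source with probability at least $0.99$.
\end{theorem}

\subsection{Our Contributions}
\begin{itemize}
\item A data-determined value of $k$ for overlapping Gaussians with arbitrary covariances (Theorem~\ref{thm:id}). For constant separation and polylogarithmic spread, the sample size is linear in $d$ and quasi-polynomial in $1/w_0$.
\item A quasi-polynomial algorithm for the same class, which finds $k$ and all the parameters (Theorem~\ref{thm:alg}). To our knowledge, no published bound for this class is subexponential in $k$. A second version finds $k$ from the points alone (Theorem~\ref{thm:free}).
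\item For spherical clusters in dimension at least $C\log(2/w_0)$, a quasi-polynomial sample bound with no condition on the spread (Theorem~\ref{thm:sph}).
\item Lower bounds showing that ``quasi-polynomial'' cannot be improved to ``polynomial'', and that separation in total variation is not enough (Theorem~\ref{thm:low}).
\end{itemize}

\subsection{Statement of Results and Our Techniques}

The moment generating function of $\cN(\mu,\Sigma)$ is $\exp(\theta\cdot\mu+\theta^T\Sigma\theta/2)$. At real or imaginary $\theta$ long enough to resolve the means, the covariance term swamps the mean term. We use $\theta=(1+\ii)Lx$ with $x$ real. Since $(1+\ii)^2=2\ii$, \emph{every covariance now affects only a phase}. After multiplication by $e^{-L|x|^2/2}$, the term of component $j$ has modulus
\[
w_je^{L|\mu_j|^2/2}\cdot e^{-L|x-\mu_j|^2/2}.
\]
So overlapping clusters of unknown shapes turn into round bumps of width $1/\sqrt L$, which is as small as we like.

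The price is that the heights of the bumps are very unequal. The tail of an outer bump can hide an inner one, and increasing $L$ does not help. Nor can we subtract the outer bumps once and for all, since the inner ones limit the accuracy with which they can be measured. We handle this by lowering a threshold $H$ in steps. Every bump that has not been found has height at most $H$, and every bump that has been found is refitted until its error is far below $H$. This procedure proves Theorem~\ref{thm:id}.

Its only expensive step is to locate a bump in $d$ dimensions. The phases cancel as an identity of power series, and so they also cancel in a sum-of-squares relaxation of degree $O(\tau)$. We round this relaxation by random reweighting.

\begin{theorem}\label{thm:alg}
Let $F$ be $(w_0,\gamma)$-separated at scale $\sigma$ with spread $\kappa$. There is an algorithm that is given these four numbers and $\varepsilon\in(0,1]$, and uses $(2d)^{O(\tau+\log(1/\varepsilon))}$ samples and time. With probability at least $0.95$ it outputs $k$, together with estimates that satisfy, after relabeling,
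\[
|\log(\hat w_j/w_j)|\le\varepsilon,\qquad|\hat\mu_j-\mu_j|\le\varepsilon\gamma\sigma,\qquad\|\hat\Sigma_j-\Sigma_j\|\le\varepsilon\gamma^2\sigma^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:free}
There is an algorithm that receives only $n$ points in $\R^d$ and runs in time $\mathrm{poly}(n,d)$, with the following guarantee. Suppose the points are drawn from a mixture as in Theorem~\ref{thm:alg}, and $n\ge(2d)^{CB_0^8}$, where $B_0=\max\{\kappa,1/\gamma,\log(2/w_0)\}$. Then it outputs $k$ with probability at least $0.9$.
\end{theorem}

For spherical clusters, the usual model behind $k$-means, there is another way to neutralize the variances. On a sphere of frequencies they only rescale the weights.

\begin{theorem}\label{thm:sph}
Fix $w_0,\sigma$ and $\gamma\le1$. Let $\lambda_0=\log(2/w_0)$, $d\ge C\lambda_0$ and $\alpha=\exp(-C\lambda_0^6/\gamma^2)$. Consider the mixtures that are $(w_0,\gamma)$-separated at scale $\sigma$ and have $\Sigma_j=\sigma_j^2I$, with any spread. All of them that are $\alpha$-close to a given point set have the same number of components. Hence $d\cdot\exp(O(\lambda_0^6/\gamma^2))$ samples determine $k$ with probability at least $0.99$.
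\end{theorem}

\begin{theorem}\label{thm:low}
In each setting below, for infinitely many $k$, there are two mixtures with $k$ and $k-1$ components and all weights at least $1/(2k)$ that need the stated number of samples to be told apart.
\begin{enumerate}
\item[(a)] The covariances are the identity, the separation is any fixed $\gamma>0$, and the spread is $O(\log k)$. The number of samples is $\exp(\Omega((\log k/\log\log k)^2))$.
\item[(b)] The means are zero, $\frac34I\preceq\Sigma_j\preceq\frac54I$, and distinct components are at total variation distance $1-e^{-\Omega(\sqrt{\log k})}$. The number of samples is $\exp(2^{\Omega(\sqrt{\log k})})$.
\end{enumerate}
\end{theorem}

We do not know whether the dependence on the spread can be removed for general covariances at constant $\gamma$. The exponent of $\log k$ is also open: in setting (a), Theorem~\ref{thm:id} gives $\exp(O(\log^4k))$.

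\subsection{Related Work}

The algorithms of~\cite{BKK} run in polynomial time and allow non-Gaussian clusters, at separation $\mathrm{poly}(1/w_0)$. Given $w_0$, Diakonikolas, Kane, Lee and Pittas~\cite{DKLP} lower the separation to $O(1/\sqrt{w_0})$ under a related sub-cluster condition. Sum-of-squares methods cluster balanced Gaussian mixtures at separation $k^\epsilon$ in polynomial time, and at separation of order $\sqrt{\log k}$ in quasi-polynomial time~\cite{HL,KSS}. Buhai and Steurer~\cite{BS} treat a common unknown covariance, again for well-separated components. These methods work by clustering. With unknown covariance, statistical query algorithms need quasi-polynomial resources already at polylogarithmic separation~\cite{DKPZ}.

Below $\sqrt{\log k}$, most of what is known concerns identity covariance. Regev and Vijayaraghavan~\cite{RV} proved that learning the means then needs superpolynomially many samples. Qiao et al.~\cite{QGRDZ} gave Fourier algorithms and lower bounds in low dimension. Gassiat and Naulet~\cite{GN} determined the minimax rates for estimating $k$ when $\gamma\le1/\sqrt k$; the cost there is exponential in $k$. Density estimation is possible in polynomial time~\cite{DD}, but by Theorem~\ref{thm:low}(a) polynomial accuracy in the density does not reveal $k$.

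For arbitrary overlapping Gaussians, the algorithms of~\cite{MV,BeS} have a cost at least exponential in $k$. Ge, Huang and Kakade~\cite{GHK} obtain polynomial time for randomly perturbed parameters when $d=\Omega(k^2)$. Our algorithm is for worst-case parameters, and allows $k$ to be exponential in $d$.

We borrow several ideas. Isolating one term of a transform along a ray is the classical route to identifiability~\cite{Tei}. Refinement by diagonal dominance appears in~\cite{RV}. Our rounding adapts the random reweighting of Barak, Kelner and Steurer~\cite{BKS}. The halving argument in Section~\ref{sec:sph} is a weighted form of a folklore one. Theorem~\ref{thm:low}(a) adapts the moment-matching arguments of~\cite{RV,QGRDZ} to counting.

\subsection{Preliminaries}\label{sec:prel}

For complex vectors, $z\cdot z'=\sum_az_az'_a$ is bilinear and $|z|$ is the Hermitian norm. Let $\BB=\{z\in\CC^d:|z|\le2\}$. Running times count operations on real numbers.

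In Sections~\ref{sec:simple} and~\ref{sec:alg} we divide all lengths by $5\kappa\gamma\sigma$ and translate, so that the mixture is \emph{normalized}:
\[
|\mu_j|\le1,\qquad|\mu_j-\mu_l|\ge\Delta:=\frac1{5\kappa},\qquad\Sigma_j\preceq\bar\sigma^2I,\quad\bar\sigma:=\frac1{5\kappa\gamma}.
\]
The translation is specified in each proof. Put
\[
L=\lceil C_0\kappa^2\lambda\rceil,\qquad T=L+L^2\bar\sigma^2=O(\tau),\qquad\beta=e^{-L\Delta^2/128},\qquad\eta=\varepsilon e^{-L}.
\]
We have $\log(100T/(w_0\Delta))=O(\lambda+\log C_0)$. So for a large absolute constant $C_0$,
\begin{equation}\label{eq:beta}
\beta\le\Big(\frac{w_0\Delta}{100T}\Big)^{10},\qquad\eta\le\varepsilon\beta^{37}\le\beta^{36}\varepsilon w_0 .
\end{equation}
We use \eqref{eq:beta} and $k\le1/w_0$ without comment. Define the transform
\[
\Psi(z)=e^{-Lz\cdot z/2}\,\E_{X\sim F}\,e^{(1+\ii)Lz\cdot X}=\sum_jg_j(z),\qquad g_j=e^{q_j},
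\]
where
\begin{equation}\label{eq:q}
q_j(z)=\log w_j+(1+\ii)L\,\mu_j\cdot z+\ii L^2z^T\Sigma_jz-Lz\cdot z/2 .
\end{equation}
The \emph{height} of component $j$ is $h_j=w_je^{L|\mu_j|^2/2}\in[w_0,e^{L/2}]$.

\begin{claim}\label{cl:bump}
For real $x$, $|g_j(x)|=h_je^{-L|x-\mu_j|^2/2}$. If also $|x|\le1$ and $|z-x|\le1/(4T)$, then $1/e\le|g_j(z)/g_j(x)|\le e$.
\end{claim}
\begin{proof}
Take real parts in \eqref{eq:q} for the first statement. For the second, note that $|\nabla q_j|\le\sqrt2L+4L^2\bar\sigma^2+2L\le4T$ on $\BB$.
\end{proof}

At distances $\Delta/8$, $\Delta/4$ and $3\Delta/4$ from $\mu_j$, the ratio $|g_j(x)|/h_j$ equals $\beta$, $\beta^4$ and $\beta^{36}$ respectively. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:close}
If two normalized mixtures are $\delta$-close, their transforms differ by at most $\sqrt\delta\,e^{O(T)}$ on $\BB$.
\end{lemma}

Section~\ref{sec:simple} proves Theorem~\ref{thm:id}, and Section~\ref{sec:alg} proves Theorems~\ref{thm:alg} and~\ref{thm:free}. Spherical clusters are treated in Section~\ref{sec:sph} and the lower bounds in Section~\ref{sec:low}.

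\section{A Simple Procedure for Counting Overlapping Clusters}\label{sec:simple}

The procedure receives an entire function $\tPsi$ with $|\tPsi-\Psi|\le\eta$ on $\BB$. It keeps a list of \emph{records} $(x,\hat q)$, where $x$ is a point of the real unit ball and $\hat q$ is a complex polynomial of degree at most $2$. The current residual is
\[
\Res=\tPsi-\sum_{\text{records}}e^{\hat q}.
\]
There are two subroutines. $\Fit(x,U)$ returns the second-order Taylor polynomial at $x$ of any branch of $\log U$. $\Search$ either returns a real $x$ with $|x|\le1$ and $|\Res(x)|\ge\beta^2H$, or gives up.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\begin{enumerate}
\item Start with no records and $H\leftarrow e^{L/2}$.
\item While $H\ge\varepsilon w_0$:
\begin{enumerate}
\item For each record $(x,\hat q)$ in turn, replace $\hat q$ by $\Fit(x,\Res+e^{\hat q})$.
\item As long as $\Search$ returns a point $x$, add the record $(x,\Fit(x,\Res))$.
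\item Set $H\leftarrow H/2$.
\end{enumerate}
\item Output the records and their number.
\end{enumerate}
\end{minipage}}
\caption{The procedure $\Count$.}
\end{figure}

\paragraph{Analysis}
We attach each record to a different component, and call those components \emph{found}. For a found $j$ with record $(x_j,\hat q_j)$, let
\[
\hat g_j=e^{\hat q_j},\qquad\rho_j=\min_{m\in\mathbb Z}\sup_{\BB}|\hat q_j-q_j-2\pi\ii m|,\qquad\err_j=2\rho_jh_j .
\]
For any other $j$, let $\hat g_j=0$ and $\err_j=h_j$. The state is \emph{valid} if $\err_j\le H$ for all $j$, and every found $j$ satisfies
\[
|x_j-\mu_j|\le\Delta/4,\qquad h_j\ge\beta^3H,\qquad\rho_j\le1 .
\]
It is \emph{refined} if, in addition, $\err_j\le\beta^{30}H$ for every found $j$. Since $|e^u-1|\le2|u|$ for $|u|\le1$, a valid state satisfies
\begin{equation}\label{eq:err}
|g_j-\hat g_j|\le(\err_j/h_j)\,|g_j|\quad\text{on $\BB$, for every $j$.}
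\end{equation}
Inside the loop we also have $\eta\le\beta^{36}H$. We first show that a fit is much more accurate than the current threshold.

\begin{lemma}\label{lem:fit}
In a valid state, let $h_j\ge\beta^3H$, and let $x$ be real with $|x|\le1$ and $|x-\mu_j|\le\Delta/4$. Put $U=\tPsi-\sum_{l\ne j}\hat g_l$. Then setting $\hat q_j=\Fit(x,U)$ gives $\err_j\le\beta^{30}H$ and $\rho_j\le\beta^{27}$.
\end{lemma}
\begin{proof}
Let $r=1/(4T)$. Every other mean is at least $3\Delta/4$ from $x$. By \eqref{eq:err} and Claim~\ref{cl:bump}, on the complex ball $|z-x|\le r$ we have
\[
|U-g_j|\le ek\beta^{36}H,\qquad|g_j|\ge\beta^4h_j/e .
\]
Hence $|U/g_j-1|\le\nu:=e^2k\beta^{32}H/h_j\le1/2$ there. So the principal logarithm $\phi=\log(U/g_j)$ is analytic on this ball and bounded by $2\nu$.

Up to a multiple of $2\pi\ii$, $\hat q_j-q_j$ is the second-order Taylor polynomial of $\phi$ at $x$. By Cauchy's estimate, its part of degree $m$ in $z-x$ is at most $2\nu(|z-x|/r)^m$. On $\BB$ we have $|z-x|\le3$, and so $\rho_j\le6\nu(12T)^2$. Therefore
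\[
\err_j\le1728\,e^2kT^2\beta^{32}H\le\beta^{30}H .
\]
Dividing by $2h_j$ gives the bound on $\rho_j$.
\end{proof}

Next, large values of the residual point to new components.

\begin{lemma}\label{lem:accept}
Let the state be refined, and let $x$ be real with $|x|\le1$.
\begin{enumerate}
\item[(a)] If $|\Res(x)|\ge\beta^2H$, then some $j$ that is not found has $h_j\ge\beta^3H$ and $|x-\mu_j|\le\Delta/4$.
\item[(b)] If $j$ is not found and $|x-\mu_j|\le\Delta/8$, then $|\Res(x)|\ge|g_j(x)|-k\beta^{30}H$. This is at least $\beta^2H$ when $h_j\ge2\beta H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Res=(\tPsi-\Psi)+\sum_l(g_l-\hat g_l)$.

(a) The first term and the found components contribute at most $(k+1)\beta^{30}H\le\beta^2H/2$. So some $j$ that is not found has $|g_j(x)|\ge\beta^2H/(2k)\ge\beta^3H$. This gives $h_j\ge\beta^3H$. As $h_j\le H$, it also gives $|g_j(x)|/h_j\ge\beta^4$, which bounds the distance.

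(b) Each of the $k$ terms other than $g_j$ is at most $\beta^{30}H$. For a found $l$, this holds because the state is refined. For any other $l\ne j$, use $h_l\le H$ and $|x-\mu_l|\ge3\Delta/4$. Finally, $|g_j(x)|\ge\beta h_j$.
\end{proof}

Say that a call to $\Search$ \emph{errs} if it gives up while some component that is not found has $h_j>H/2$.

\begin{lemma}\label{lem:count}
If no call errs, then every call is made in a refined state, and $\Count$ outputs exactly $k$ records. They give estimates with the accuracy stated in Theorem~\ref{thm:alg}.
\end{lemma}
\begin{proof}
The initial state is valid. Step 2(a) turns a valid state into a refined one, by Lemma~\ref{lem:fit}. In step 2(b), Lemma~\ref{lem:accept}(a) supplies a new component to attach to each new record, and Lemma~\ref{lem:fit} keeps the state refined. When $\Search$ gives up, all errors are at most $H/2$. So the state is valid after step 2(c).

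At the end, a component that is not found would have $h_j<\varepsilon w_0$, which is impossible. In the last round $H<2\varepsilon w_0$, so every $\rho_j\le\varepsilon$. Write $\hat q_j(z)=c+b\cdot z+z^TAz$ with $A$ symmetric, and set
\[
\hat w_j=e^{\operatorname{Re}c},\qquad\hat\mu_j=\operatorname{Re}b/L,\qquad\hat\Sigma_j=\operatorname{Im}A/L^2 .
\]
By \eqref{eq:q} and Cauchy's estimate, the errors in $\log w_j$, $\mu_j$ and $\Sigma_j$ are at most $\varepsilon$, $\varepsilon/L$ and $\varepsilon/L^2$. Since $L\ge5\kappa$, undoing the normalization gives the stated accuracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $F,F'$ be two such mixtures, so that they are $2\alpha$-close. Let $c,c'$ be component means of $F,F'$, and let $R=\kappa\gamma\sigma$. Suppose $|c-c'|>4R$, and let $u$ be the unit vector from $c$ to $c'$. The halfspace $u\cdot(x-c)\le2R$ contains all means of $F$ and none of $F'$, each with margin $R\ge\gamma\sigma$. Its masses under $F$ and $F'$ then differ by at least $\min(1,\gamma)/2>2\alpha$, a contradiction. So moving $c$ to the origin and dividing by $5R$ normalizes both mixtures.

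Take $\varepsilon=1$. By Lemma~\ref{lem:close}, the two transforms differ by at most $\eta$ on $\BB$. Run $\Count$ on the transform of $F$, with a $\Search$ that maximizes $|\Res|$ over the real unit ball. This is a legal input for both mixtures. By Lemma~\ref{lem:accept}(b) with $x=\mu_j$, no call errs for either. So the output is the number of components of both.

Halfspaces have VC dimension $d+1$, so $O(d/\alpha^2)$ samples give $\alpha$-closeness with probability $0.99$ (see, e.g.,~\cite[Chapter 8]{Ver}).
\end{proof}

\section{An Efficient Algorithm for Identifying $k$}\label{sec:alg}

We now build $\tPsi$ from the data and implement $\Search$. In Section~\ref{sec:known} the parameters $w_0,\gamma,\kappa,\sigma$ are given. Section~\ref{sec:free} does without them.

\subsection{An algorithm which knows the parameters}\label{sec:known}

\paragraph{Pseudo-expectations}
Consider the real polynomials $S_0+(1-|x|^2)S_1$, where $S_0,S_1$ are sums of squares and both terms have degree at most $D$. A \emph{pseudo-expectation} of degree $D$ is a linear functional $\pE$ on polynomials of degree at most $D$ that is nonnegative on all of these and has $\pE1=1$. Evaluation at a point of the unit ball is an example. One can optimize a linear objective over pseudo-expectations in time $(2d)^{O(D)}$ by semidefinite programming. We need only constant-factor accuracy.

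We extend $\pE$ linearly to complex polynomials in the real variable $x$. Then $N(p)=(\pE|p|^2)^{1/2}$ is a seminorm on polynomials of degree at most $D/2$. Note that polynomials of the form $S_0+(1-|x|^2)S_1$ are closed under multiplication.

Call a polynomial \emph{basic} if it is a product of real forms $v\cdot x$ with $|v|\le1$ and $x^TAx$ with $A$ symmetric and $\|A\|\le1$. Basic polynomials are homogeneous, and include $1$ and all monomials.

\begin{claim}\label{cl:sos}
(a) If $\pi$ is basic and $\deg(\pi p)\le D/2$, then $N(\pi p)\le N(p)$. In particular $|\pE\pi|\le N(\pi)\le1$.

(b) Let $|\mu|\le1$ and $s=|x-\mu|^2$. If a univariate polynomial $Q$ of degree at most $D/2$ is nonnegative on $[0,4]$, then $\pE Q(s)\ge0$. The same holds for $s=|x|^2$ and the interval $[0,1]$.
\end{claim}
\begin{proof}
For (a), remove one factor at a time, using
\begin{align*}
1-(v\cdot x)^2&=(1-|x|^2)+x^T(I-vv^T)x,\\
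1-(x^TAx)^2&=(1-|x|^2)(1+|x|^2)+\big(x^T(I-A)x\big)\big(x^T(I+A)x\big).
\end{align*}
For (b), the Markov--Luk\'acs theorem writes $Q$ as $Q_1^2+s(4-s)Q_2^2$ or $sQ_1^2+(4-s)Q_2^2$, with terms of degree at most $\deg Q$. Now $s$ is a sum of squares, and
\begin{equation}\label{eq:four}
4-s=|x+\mu|^2+2(1-|\mu|^2)+2(1-|x|^2).
\end{equation}
The case $s=|x|^2$ is the same, with $1-s$ in place of $4-s$.
\end{proof}

For a power series $f$, let $\|f\|_*$ be the infimum of $\sum_a|c_a|4^{\deg\pi_a}$ over all expansions $f=\sum_ac_a\pi_a$, with $c_a\in\CC$ and $\pi_a$ basic. This norm is submultiplicative, so \eqref{eq:q} gives
\[
\|g_j\|_*\le w_j\exp\big(4\sqrt2L+16L^2\bar\sigma^2+8L\big)\le w_je^{16T}.
\]
Let $[f]_t$ be the part of $f$ of degree at most $t$. On $\BB$ we have $|f|\le\|f\|_*$ and $|f-[f]_t|\le2^{-t}\|f\|_*$. Let $t$ be the least even integer with
\[
\xi:=2^{-t}e^{40T}\le\eta^2 .
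\]
Then $40T\le t=O(\tau+\log(1/\varepsilon))$. We use pseudo-expectations of degree $D=4t$.

The difference $[f]_t[g]_t-[fg]_t$ is a combination of basic polynomials of degrees in $(t,2t]$. Its coefficients have total modulus at most $4^{-t}\|f\|_*\|g\|_*$. So Claim~\ref{cl:sos}(a) gives
\begin{align}
N([fg]_t)&\le\|f\|_*N([g]_t)+4^{-t}\|f\|_*\|g\|_*,\label{eq:mult}\\
N([g]_t)^2&\le\pE[g\bar g]_t+4^{-t}\|g\|_*^2,\label{eq:conj}
\end{align}
where $\bar g$ is the series with conjugated coefficients.

\paragraph{The empirical transform}
For normalized data $X_1,\dots,X_n$, let
\[
\tPsi(z)=\Big[e^{-Lz\cdot z/2}\cdot\frac1n\sum_{a=1}^ne^{(1+\ii)Lz\cdot X_a}\Big]_t .
\]
This polynomial depends only on the empirical moments of order at most $t$. All we require of the data is the deterministic condition
\begin{equation}\label{eq:data}
\|\tPsi-[\Psi]_t\|_*\le\xi .
\end{equation}
It implies $|\tPsi-\Psi|\le2\xi\le\eta$ on $\BB$, as $\Count$ requires. The following is proved in the appendix.

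\begin{lemma}\label{lem:sample}
A sample of size $n\ge(2d)^{Ct}$ satisfies \eqref{eq:data} with probability at least $0.99$.
\end{lemma}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\begin{enumerate}
\item Let $p=[\Res]_t$. Find a pseudo-expectation of degree $4t$ for which $N(p)$ is at least $0.9$ times its maximum.
\item Repeat $t\,e^{CL}$ times:
\begin{enumerate}
\item Draw independent $y_1,\dots,y_{3L}\sim\cN(0,I)$, and put
\[
W=\prod_{a=1}^{3L}W_{y_a},\qquad W_y(x)=(2+y\cdot x)^2+2(1-|x|^2).
\]
\item If $\pE W>0$, let $\hat x=\pE[Wx]/\pE W$. Return $\hat x$ if $|\Res(\hat x)|\ge\beta^2H$.
\end{enumerate}
\item Give up.
\end{enumerate}
\end{minipage}}
\caption{The efficient $\Search$.}\label{fig:search}
\end{figure}

\paragraph{Analysis}
The search is given in Figure~\ref{fig:search}. The functional $f\mapsto\pE[Wf]/\pE W$ is a pseudo-expectation of degree $2$. By Cauchy--Schwarz, for every $\mu$,
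\begin{equation}\label{eq:cs}
|\hat x|\le1,\qquad|\hat x-\mu|^2\le\pE\big[W|x-\mu|^2\big]/\pE W .
\end{equation}
We measure the mass that $\pE$ puts near $\mu_j$ by
\[
a_j=\pE(1-s_j/b_j)^{3L},\qquad\text{where } s_j=|x-\mu_j|^2,\quad b_j=6+|\mu_j|^2 .
\]
By Claim~\ref{cl:sos}(b), $a_j\in[0,1]$. The next lemma is where the covariances drop out.

\begin{lemma}\label{lem:phase}
For every $j$, $N([g_j]_t)\le h_j\sqrt{a_j}+\eta$.
\end{lemma}
\begin{proof}
By \eqref{eq:q}, $g_j\bar g_j=h_j^2e^{-Ls_j}$ as power series. Let $Q$ be the Taylor polynomial of $s\mapsto e^{-Ls}$ of degree $t/2$, and let
\[
\delta=\sum_{m>t/2}(4L)^m/m!\le2^{-t}e^{16L}.
\]
The polynomial $s_j$ is a combination of basic polynomials with coefficients of total modulus at most $4$. So $\pE[e^{-Ls_j}]_t\le\pE Q(s_j)+\delta$. On $[0,4]$ we have $e^{-s/3}\le1-s/6$, and hence
\[
Q(s)\le e^{-Ls}+\delta\le(1-s/b_j)^{3L}+\delta .
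\]
Claim~\ref{cl:sos}(b) and \eqref{eq:conj} now give
\[
N([g_j]_t)^2\le h_j^2a_j+2e^L\delta+4^{-t}e^{32T}\le h_j^2a_j+\xi .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mass}
Assume \eqref{eq:data}. Suppose that the state is refined and that some component $l$ that is not found has $h_l>H/2$. Then for the pseudo-expectation of step 1, some $j$ that is not found has $h_j\ge H/(4k)$ and $a_j\ge1/(16k^2)$.
\end{lemma}
\begin{proof}
For a found $j$, write $\hat g_j=g_je^{\phi}$, where $\phi$ is quadratic and $\sup_\BB|\phi|=\rho_j\le\beta^{27}$. Split the linear and quadratic parts of $\phi$ into real and imaginary parts. Cauchy's estimate gives $\|\phi\|_*\le(1+4+8)\rho_j$. Hence $\|1-e^\phi\|_*\le26\rho_j\le1$ and $\|\hat g_j\|_*\le2e^{16T}$. By \eqref{eq:mult} and Lemma~\ref{lem:phase},
\[
N([g_j-\hat g_j]_t)\le26\rho_jh_j+2\eta\le15\beta^{30}H .
\]
Since $p=(\tPsi-[\Psi]_t)+\sum_j[g_j-\hat g_j]_t$, we get
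\[
N(p)\le17k\beta^{30}H+\sum_{j\text{ not found}}h_j\sqrt{a_j}.
\]

On the other hand, $|p-\Res|\le2^{-t}\cdot2ke^{16T}\le k\eta$ on $\BB$. So Lemma~\ref{lem:accept}(b) gives $|p(\mu_l)|\ge0.4H$. Evaluation at $\mu_l$ is a pseudo-expectation, and therefore $N(p)\ge H/3$. It follows that some $j$ that is not found has $h_j\sqrt{a_j}\ge H/(4k)$. Now use $h_j\le H$ and $a_j\le1$.
\end{proof}

\begin{lemma}\label{lem:round}
If $a_j\ge1/(16k^2)$, then one trial of step 2 has $|\hat x-\mu_j|\le\Delta/8$ with probability at least $e^{-O(L)}$.
\end{lemma}
\begin{proof}
Drop the index $j$, and let $r=\Delta^2/64$ and $Y=\pE[W(r-s)]$. If $Y>0$, then $\pE W>0$, and \eqref{eq:cs} gives $|\hat x-\mu|\le\Delta/8$. We bound $\Pr[Y>0]$ by a change of measure.

Let $\E'$ denote expectation when the $y_a$ are drawn from $\cN(\mu/2,\,I-\mu\mu^T/4)$. With $v=|\mu|/2$ and $u$ the coordinate along $\mu$, the density of this law relative to $\cN(0,I)$ is
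\[
\frac1{\sqrt{1-v^2}}\exp\Big(\frac{u^2}2-\frac{(u-v)^2}{2(1-v^2)}\Big)\le\sqrt{\frac{e}{1-v^2}}<2 .
\]
This law has second moment matrix $I$, so $\E'W_y=6+2\mu\cdot x-|x|^2=b-s$. On $[0,4]$, by considering $s\le r/2$ and $s>r/2$ separately,
\[
(1-s/b)^{3L}(r-s)\ge\frac r2(1-s/b)^{3L}-4(1-r/14)^{3L}.
\]
The last power is at most $\beta^{3/7}$. By Claim~\ref{cl:sos}(b),
\[
\E'Y=b^{3L}\,\pE\big[(1-s/b)^{3L}(r-s)\big]\ge b^{3L}\Big(\frac{\Delta^2w_0^2}{2048}-4\beta^{3/7}\Big)\ge\frac{\Delta^2w_0^2}{4096}\ge e^{-L}.
\]

Now return to the law $\cN(0,I)$. By \eqref{eq:four}, $|Y|\le4\pE W$, so $Y^2\le16\,\pE W^2$. The function $\E W_y^2$ is a quadratic polynomial in $|x|^2$. It lies in $[0,74]$ when $|x|\le1$, because $\E(2+y\cdot x)^4\le43$. So Claim~\ref{cl:sos}(b) gives $\E Y^2\le16\cdot74^{3L}$. Therefore
\[
e^{-L}\le\E'Y\le2^{3L}\,\E[Y\mathbf 1_{Y>0}]\le2^{3L}\cdot4\cdot74^{3L/2}\,\Pr[Y>0]^{1/2}.\qedhere
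\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Each $\mu_j$ is within $\kappa\gamma\sigma$ of the mean of $F$. By Chebyshev's inequality, the average of $O(1+d/\gamma^2)$ samples is within $\kappa\gamma\sigma$ of that mean with probability $0.99$. Taking this average as the origin normalizes $F$.

Form $\tPsi$ from fresh samples and run $\Count$, aborting if there are ever more than $1/w_0$ records. There are at most $1/w_0+O(t)$ calls to $\Search$. Assume \eqref{eq:data}, which holds with probability $0.99$. By Lemmas~\ref{lem:mass}, \ref{lem:round} and~\ref{lem:accept}(b), a call made in a refined state errs with probability at most $e^{-t}$. So with probability $0.99$ no call errs, and Lemma~\ref{lem:count} applies. Each call takes time $(2d)^{O(t)}$.
\end{proof}

\subsection{An algorithm without knowledge of the parameters}\label{sec:free}

The numbers $w_0,\gamma,\kappa$ are only bounds, so we take the most generous values that $n$ allows. The scale has to be estimated.

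\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $B$ be the largest integer with $(2d)^{C'B^8}\le n$, for a large constant $C'$. Under the hypothesis, with $C$ large compared with $C'$, we have $B\ge B_0$. Let $\rho$ be the larger of $\max_{j,l}|\mu_j-\mu_l|$ and $\max_j\|\Sigma_j\|^{1/2}$. Distinct means are at least $\rho/B$ apart. If all points coincide, or if $B=0$, we output $1$. So assume $\rho>0$.

Let $Y$ be the difference of two independent samples, and let $M(x)=\E(x\cdot Y)^{2B}$. The law of $Y$ is a Gaussian mixture with weights at least $w_0^2\ge e^{-2B}$, means of norm at most $\rho$, and covariances at most $2\rho^2I$. Looking at a single component shows that $M(x)\ge(\rho/e)^{2B}$ for some unit $x$. Expanding the Gaussian moments shows that $M$ is a combination of basic polynomials, with coefficients of total modulus at most
\[
\E_{u\sim\cN(0,1)}(\rho+\sqrt2\rho u)^{2B}\le(3\sqrt B\rho)^{2B}.
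\]
By Claim~\ref{cl:sos}(a), the maximum of $\pE M$ over pseudo-expectations of degree $4B$ lies between $(\rho/e)^{2B}$ and $(3\sqrt B\rho)^{2B}$.

Estimate $M$ from half of the data. The monomial coefficients of the error have expected total modulus $O((4d\sqrt B\rho)^{2B}/\sqrt n)$. With probability $0.99$ this total is below $\frac12(\rho/e)^{2B}$. Compute the empirical maximum $V$ within a factor of $2$. Then $\hat\rho=6V^{1/(2B)}$ satisfies $\rho\le\hat\rho\le36\sqrt B\rho$.

So $F$ is $(e^{-B},1/(36B^{3/2}))$-separated at scale $\hat\rho$ with spread $36B^{3/2}$. For these parameters $\tau=O(B^8)$. Apply Theorem~\ref{thm:alg} with $\varepsilon=1$ to the other half of the data. The total time is $\mathrm{poly}(n,d)\cdot(2d)^{O(B^8)}=\mathrm{poly}(n,d)$.
\end{proof}

\section{Spherical Clusters with Unbounded Spread}\label{sec:sph}

We prove Theorem~\ref{thm:sph}. First we show that a few directions suffice to isolate some point of fairly large weight.

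\begin{lemma}\label{lem:halve}
Let at most $2^q$ points $x_j$ carry weights $n_j\ge0$. Let $B\ge1$, $r>0$ and $\delta=r/(3(q+1))$. There are an index $*$ with $n_*\ge B^{-q}\max_jn_j$ and at most $q$ unit vectors $u_a$ with the following property. If $|x_j-x_*|\ge r$ and $n_j>n_*/B$, then $|u_a\cdot(x_j-x_*)|>\delta$ for some $a$.
\end{lemma}
\begin{proof}
Start with the heaviest index and no vectors. After $m$ steps, let
\[
S_m=\{l:\ |u_a\cdot(x_l-x_*)|\le r/3-m\delta\text{ for all }a\le m\}.
\]
This set contains $*$ as long as $m\le q+1$. If some $j$ violates the property, let $u_{m+1}$ point along $x_j-x_*$. The two versions of $S_{m+1}$, centered at $x_*$ and at $x_j$, are disjoint subsets of $S_m$. Move $*$ to the center of the smaller one. A step at least halves the set and loses a factor of at most $B$ in $n_*$. So there are at most $q$ steps.
\end{proof}

For $y$ uniform on the unit sphere of $\R^m$, $m\ge4$, let $K_m(x)=\E e^{\ii y\cdot x}$. The appendix proves the following two claims.

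\begin{claim}\label{cl:kernel}
For all $x$, $1-K_m(x)\ge\frac3{7m}\min(1,|x|^2)$. If $|x|\ge2(m+2)$, then $K_m$, its gradient and its Hessian at $x$ have norm at most $6\cdot2^{-m/2}$.
\end{claim}

\begin{claim}\label{cl:char}
Let two Gaussian mixtures have at most $1/w_0$ components each and covariances at most $I$. If they are $\zeta$-close, with $\zeta\le1$, then their characteristic functions differ by at most $10s\zeta^{2/3}/w_0$ at frequencies of length $s\ge1$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:sph}]
Let $\sigma=1$, and let $F,F'$ be two such mixtures that are $2\alpha$-close. For a large constant $C_1$, put
\[
q=\lceil\log_2(2/w_0)\rceil,\quad\delta=\frac{\gamma}{6(q+1)},\quad m=\min(d,\lceil C_1\lambda_0^2\rceil),\quad s=\frac{8(m+2)}\delta=O(\lambda_0^3/\gamma).
\]
For unit $y$, the difference of the characteristic functions at $sy$ is
\[
f(y)=\sum_jb_je^{\ii sy\cdot\mu_j},\qquad b_j=\pm w_je^{-\sigma_j^2s^2/2}.
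\]
The sum runs over the components of both mixtures, with opposite signs for $F$ and $F'$. By Claim~\ref{cl:char}, $|f|\le\eta_0:=10s(2\alpha)^{2/3}/w_0$.

Pair a mean $\mu$ of $F$ with a mean $\mu'$ of $F'$ if $|\mu-\mu'|\le\delta/4$. By separation, each mean is in at most one pair. We must show that every mean is paired. An \emph{item} is an unpaired mean or a pair; a pair is located at $\mu$. Let $f_J$ be the part of $f$ belonging to item $J$. Its weight is
\[
n_J=|b|\ \text{ for an unpaired mean},\qquad n_J=|b+b'|+|b'|\min(1,s|\mu-\mu'|)\ \text{ for a pair}.
\]
Thus $|f_J|\le2n_J$. By separation, each mean has at most one other mean at distance less than $\gamma/2$, which we call its \emph{neighbor}. A mean and its neighbor either form a pair or are both unpaired.

We choose an item $*$ and a subspace $V$ of dimension $m$. Let $B=288m/w_0$. If $m=d$, take the heaviest item, $V=\R^d$ and $A=1$. Otherwise apply Lemma~\ref{lem:halve} with $r=\gamma/2$, and put $A=B^q$. In this case let $V$ contain the vectors $u_a$ and the direction from the location of $*$ to its neighbor, if there is one. In both cases $n_J\le An_*$ for all $J$. By the choice of $C_1$, or by $d\ge C\lambda_0$,
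\begin{equation}\label{eq:far}
(2/w_0)\cdot24\cdot2^{-m/2}A\le1/(36m).
\end{equation}
Inner products below are taken over the uniform measure on the unit sphere of $V$.

\emph{The item $*$.} We claim that $\|f_*\|^2\ge n_*^2/(9m)$. This is clear for an unpaired mean. For a pair, $bb'<0$ and $\mu-\mu'\in V$, so
\[
\|f_*\|^2=(b+b')^2+2|bb'|\big(1-K_m(s(\mu-\mu'))\big).
\]
If $|b|\le|b'|/2$, then $n_*\le3|b+b'|$. Otherwise $2|bb'|\ge b'^2$, and Claim~\ref{cl:kernel} gives the bound.

\emph{Light items.} There are at most $2/w_0$ items. Those with $n_J\le n_*/B$ have $\sum_J|\langle f_J,f_*\rangle|\le8n_*^2/(w_0B)=n_*^2/(36m)$.

\emph{Other items.} View each item as a point or as a segment of length at most $\delta/4$. After projection to $V$, every remaining $J\ne*$ is at distance at least $\delta/4=2(m+2)/s$ from $*$. For a pair, write
\[
f_J=(b+b')e^{\ii sy\cdot\mu}+b'(e^{\ii sy\cdot\mu'}-e^{\ii sy\cdot\mu}).
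\]
Then $\langle f_J,f_*\rangle$ is a combination of values, first differences and second differences of $K_m$. Each difference can be bounded by the triangle inequality or by a derivative, at the cost of a factor $\min(2,s|\mu-\mu'|)$. So Claim~\ref{cl:kernel} gives $|\langle f_J,f_*\rangle|\le24\cdot2^{-m/2}n_Jn_*$. By \eqref{eq:far}, these terms total at most $n_*^2/(36m)$.

Altogether, $2\eta_0n_*\ge|\langle f,f_*\rangle|\ge n_*^2/(18m)$. Hence every item has $n_J\le36mA\eta_0$. Since $\log A=O(\lambda_0^2)$, our choice of $\alpha$ makes this less than $w_0e^{-s^2/2}$. An unpaired mean would have weight at least $w_0e^{-s^2/2}$, so there is none. The sample bound follows as in Theorem~\ref{thm:id}.
\end{proof}

\section{Some Lower Bounds}\label{sec:low}

Both parts of Theorem~\ref{thm:low} come from a near-dependence among Gaussians. Let $G_1,\dots,G_k$ be distinct Gaussian densities on $\R^m$, and let $G$ be the standard one. Suppose that $\sum_jc_j=0$ and $c_1=\max_j|c_j|=1$, and put $f=\sum_jc_jG_j/G$. Define
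\[
F'=\frac1{k-1}\sum_{j\ge2}G_j,\qquad F=F'+\frac1{2(k-1)}\sum_jc_jG_j .
\]
These mixtures have $k-1$ and $k$ components, and all weights are at least $1/(2k)$. Their total variation distance is at most $\|f\|/k$, where the norm is that of $L^2(G)$. So $\Omega(k/\|f\|)$ samples are needed to tell them apart.

\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
For large $m$, let $R=m/(100\gamma)$, $t=\lceil8R^2\rceil\ge m$ and $k=\binom{m+t}m+1$. Then
\[
2^m\le k\le(2et/m)^m+1\le(R/\gamma)^m .
\]
By a volume argument, the ball of radius $R$ in $\R^m$ contains $k$ points $\mu_j$ at mutual distance at least $\gamma$. Let $G_j=\cN(\mu_j,I)$. The spread is $O(m)=O(\log k)$.

Polynomials of degree at most $t$ form a space of dimension $k-1$. So there is $c\ne0$ with $\sum_jc_jp(\mu_j)=0$ for all of them. Scale and relabel $c$ as above. Then
\[
\|f\|^2=\sum_{j,l}c_jc_le^{\mu_j\cdot\mu_l}=\sum_{a>t}\sum_{j,l}c_jc_l\frac{(\mu_j\cdot\mu_l)^a}{a!}\le k^2\sum_{a>t}\Big(\frac{eR^2}a\Big)^a\le k^22^{-t}.
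\]
Finally, $\log k=O(m\log m)$ and $m\le\log_2k$, so $t=\Omega((\log k/\log\log k)^2)$.
\end{proof}

Adding independent standard normal coordinates carries this example into the range of dimensions of Theorem~\ref{thm:sph}.

\begin{proof}[Proof of Theorem~\ref{thm:low}(b)]
At least half of the symmetric $m\times m$ sign matrices have norm at most $C\sqrt m$~\cite[Chapter 4]{Ver}. Greedy selection gives $k=2^{\Theta(m^2)}$ of them that pairwise differ in $\Omega(m^2)$ entries. Rescaling gives matrices $A_j$ with $\|A_j\|\le1/4$ and $\|A_j-A_l\|_F^2=\Omega(m)$. Let $G_j=\cN(0,I+A_j)$.

If $v_a$ are the eigenvalues of $(I+A_j)^{-1}(I+A_l)$, then
\[
\int\sqrt{G_jG_l}=\prod_a\Big(\frac{2\sqrt{v_a}}{1+v_a}\Big)^{1/2}\le e^{-\Omega(\|A_j-A_l\|_F^2)}.
\]
So the components are at total variation distance $1-e^{-\Omega(m)}$.

Let $t=\lfloor k^{1/m}\rfloor-2=2^{\Omega(m)}$, so that $(t+1)^m<k$. We can therefore choose $c\ne0$ so that $f$ is orthogonal to all polynomials of degree at most $t$. Now $G_j/G$ is the image of $\cN(0,I+2A_j)/G$ under the Ornstein--Uhlenbeck operator with correlation $2^{-1/2}$. This operator multiplies the Hermite part of degree $a$ by $2^{-a/2}$. Also,
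\[
\|\cN(0,I+2A_j)/G\|^2=\det(I-4A_j^2)^{-1/2}\le2^m .
\]
Hence $\|f\|/k\le2^{(m-t)/2}$. Since $m=\Theta(\sqrt{\log k})$, the result follows.
\end{proof}

\section*{Appendix}

\subsection*{Missing proof from Section~\ref{sec:prel}}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Let $f(\theta)$ be the difference of the two moment generating functions. Fix a real unit vector $u$, and let $\Gamma(v)$ be the difference of the two distribution functions of $u\cdot X$. Both $\delta$ and $\exp(-(|v|-1)_+^2/(2\bar\sigma^2))$ bound $|\Gamma(v)|$, and so does their geometric mean. Let $Z=12L$. For complex $\zeta$ with $|\zeta|\le Z$, integration by parts gives
\[
|f(\zeta u)|=\Big|\zeta\int\Gamma(v)e^{\zeta v}\,dv\Big|\le\sqrt\delta\,Ze^Z\big(2+4\sqrt\pi\,\bar\sigma e^{Z^2\bar\sigma^2}\big)=:M .
\]
Here $M=\sqrt\delta\,e^{O(T)}$. By Cauchy's estimate, the homogeneous part $f_m$ of degree $m$ satisfies $|f_m(x)|\le M(|x|/Z)^m$ for real $x$.

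Now let $\theta$ be complex. The trigonometric polynomial $\varphi\mapsto f_m(\operatorname{Re}(e^{\ii\varphi}\theta))$ is bounded by $M(|\theta|/Z)^m$. Its coefficient of $e^{\ii m\varphi}$ is $2^{-m}f_m(\theta)$. So for $|\theta|\le3L$ we get $|f_m(\theta)|\le M2^{-m}$, and hence $|f(\theta)|\le2M$. For $z\in\BB$, take $\theta=(1+\ii)Lz$ and use $|e^{-Lz\cdot z/2}|\le e^{2L}$.
\end{proof}

\subsection*{Missing proof from Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
For a multi-index $I$ with $|I|\le t$, let $\delta_I$ be the empirical moment of $X^I$ minus the true one. Every coordinate of $X$ has $L^{2t}$ norm at most $1+\bar\sigma\sqrt{2t}\le3t/L$. So H\"older's inequality gives $\E|\delta_I|\le(3t/L)^{|I|}/\sqrt n$. We have
\[
\tPsi-[\Psi]_t=\Big[e^{-Lz\cdot z/2}\sum_{|I|\le t}\frac{((1+\ii)L)^{|I|}\delta_I}{I!}\,z^I\Big]_t .
\]
Monomials are basic, and $\sum_{|I|=m}1/I!=d^m/m!$. Therefore
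\[
\E\|\tPsi-[\Psi]_t\|_*\le\frac{e^{8L}}{\sqrt n}\sum_{m\le t}\frac{(18td)^m}{m!}\le\frac{d^te^{26t}}{\sqrt n}.
\]
Since $\xi\ge2^{-t}$, Markov's inequality finishes the proof.
\end{proof}

\subsection*{Missing proofs from Section~\ref{sec:sph}}

\begin{proof}[Proof of Claim~\ref{cl:kernel}]
A coordinate of $y$ has a symmetric unimodal density. So it is uniform on $[-v,v]$ for a random $v\le1$ with $\E v^2=3/m$. The first statement follows from $1-(\sin u)/u\ge\min(1,u^2)/7$.

For the second, let $\nu=m/2-1$. We have $K_m(x)=\Gamma(\nu+1)(2/|x|)^\nu J_\nu(|x|)$, and the Bessel function satisfies $|J_\nu|\le1$. Hence $|K_m(x)|\le(2\nu/|x|)^\nu$. The recurrence for Bessel functions gives
\[
\nabla K_m=-\frac xmK_{m+2},\qquad\nabla^2K_m=-\frac ImK_{m+2}+\frac{xx^T}{m(m+2)}K_{m+4},
\]
where each kernel is regarded as a function of $|x|$. So for $|x|\ge2(m+2)$, all three norms are at most $3((m+2)/|x|)^\nu\le6\cdot2^{-m/2}$.
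\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:char}]
Project onto the direction of the frequency. Let $S$ be the union of the intervals of radius $\zeta^{-1/3}$ around the projected means; there are at most $2/w_0$ of them. By Chebyshev's inequality, each mixture has mass at most $\zeta^{2/3}$ outside $S$. The function $v\mapsto e^{\ii sv}\mathbf 1_S(v)$ has total variation at most $8s\zeta^{-1/3}/w_0$. By integration by parts, its two expectations differ by at most $\zeta$ times this. Adding the three errors gives the claim.
\end{proof}

\end{document}
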